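# Interior Point Methods in Function Space for State Constraints – Sharp Step Counts for Regular Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study barrier methods for linear-quadratic elliptic problems with distributed control and a pointwise state constraint in dimension at most three. We assume that the active set is a smoothly bounded region inside the domain, that the data are smooth near it, and that strict complementarity holds. We count the straight steps needed to follow the central path down to the parameter $\mu$, if the distance to the bound has to stay pointwise within a fixed factor of its value on the path. For every such problem and every barrier order $q\ge1$ we determine this number up to constant factors. It is $\log^2(1/\mu)$ for the logarithmic barrier, $\log(1/\mu)$ for $1<q<3$, $\log^{9/8}(1/\mu)$ for $q=3$, and an explicit power of $1/\mu$ for $q>3$. An inexact method in function space attains these counts with $O(\log(1/\mu))$ linear solves per step.

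**AMS MSC:** 90C51, 49M15, 35B25

**Keywords:** interior point methods, function space, state constraints, complexity

## 1 Introduction

Barrier methods replace a state constrained problem by a family of smooth problems, whose solutions $y(\mu)$ form the central path. Their cost depends on how fast $\mu$ can be reduced. The classical reduction factor $1-c/\sqrt n$ for $n$ constraints carries no information in function space.

Schiela and Günther [11] constructed an adaptive path-following algorithm for this situation. The underlying Newton theory requires that the *slack* of an iterate, its distance to the bound, is pointwise comparable to the slack on the path. Their step size rule models both the slope of the path and the nonlinearity by $\mu^{-1/2}$. The first model is a proven bound, while the second rests on numerical experience. Together they predict a constant reduction factor, and hence $O(\log(1/\mu))$ steps. The order $q$ of the barrier is chosen large in order to guarantee strict feasibility.

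This raises two questions: how many steps does pointwise comparability really cost, and how does the answer depend on $q$? We settle both for distributed elliptic control with a regular active set, which means a smooth interior active region, smooth data near it, and strict complementarity (Assumption 2.1). For each such problem the least number of steps has the following order.

| barrier order | number of steps |
|---|---|
| $q=1$ (logarithmic) | $\log^2(1/\mu)$ |
| $1<q<3$ | $\log(1/\mu)$ |
| $q=3$ | $\log^{9/8}(1/\mu)$ |
| $q>3$ | $\mu^{-\gamma}$ with $\gamma=\dfrac{q(q-3)}{3(3q-1)^2}$ |

So a constant reduction factor is compatible with pointwise comparability exactly for $1<q<3$. Among the integer orders this leaves only $q=2$. The lower bounds allow arbitrary step directions. They do not apply to long-step methods that leave the neighborhood of the path.

The reason is a boundary layer at the edge of the active set. For $q=1$ the slack has a narrow valley, which moves by about $\log(1/\mu)$ times its width when $\mu$ is reduced by a fixed factor. For $q\ge3$ the state lifts off the bound again *inside* the active set and comes down in a second valley. The motion of this valley determines the step count.

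We briefly review related work. Linear convergence of short-step methods in function space was proved by Weiser [13] and, for Lavrentiev regularized state constraints, by Prüfert, Tröltzsch and Weiser [8]. For pure state constraints, Schiela analyzed the central path [9] and proved convergence of a path-following method [10]. Kruse and Ulbrich [5] obtained complexity estimates for a self-concordant approach with a smoothed constraint. Azmi and De Marchi [3] bound the number of barrier updates for a prescribed schedule, and the total complexity under additional assumptions. Mesh dependence of active set methods is studied in [6]. We know of no published matching bounds for the present problem.

Three ingredients are taken from elsewhere. Counting segments of polygons in a wide neighborhood comes from linear programming [1, 2]. The structure of the multiplier for smooth active sets goes back to [4]. The reduction of a fourth order equation to a second order one on intervals of monotonicity is known from pattern formation [7, 12].

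Section 2 fixes the setting and states the main theorem. Section 3 analyzes a one-dimensional layer profile. In Section 4 we show that this profile describes the central path with vanishing relative error. The step counts and the algorithm follow in Section 5.

## 2 Interior Point Methods in Function Space

### 2.1 Formal Framework

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz domain. Let $Ay=-\operatorname{div}(\kappa\nabla y)+ay$ with homogeneous Dirichlet or Neumann conditions. Here $\kappa$ is symmetric, bounded and uniformly positive definite, and $a\ge0$ is bounded, with $a\not\equiv0$ in the Neumann case. The domain $V$ of $A$ in $L_2(\Omega)$ embeds into $C(\overline\Omega)$. For $\alpha>0$, $y_d\in L_2(\Omega)$ and $\psi\in C(\overline\Omega)$ consider

$$\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{s.t.}\quad Ay=u,\quad y\ge\psi .$$

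We assume feasibility and denote the optimal state by $y_{opt}$. Slacks are written $s=y-\psi$. We eliminate $u$ and set

$$\langle\mathcal Ly,z\rangle=(Ay,Az)+\alpha^{-1}(y,z),\qquad \|y\|_V^2=\langle\mathcal Ly,y\rangle,\qquad f=y_d/\alpha .$$

The barrier function of order $q\ge1$ has the derivative $-(\mu/s)^q$. Adding its integral over $\Omega$ to the cost defines the central path $y(\mu)$ with slack $s(\mu)$. By strict convexity, any $y\in V$ with $\min s>0$ and

$$\mathcal Ly-f=\nu s^{-q},\qquad \nu=\mu^q/\alpha, \tag{1}$$

equals $y(\mu)$. After elimination of the adjoint state, the *natural norm* of [11] at a slack $s$ is equivalent to

$$\|z\|_s^2=\|z\|_V^2+\int_\Omega q\nu s^{-q-1}z^2\,dx .$$

### 2.2 Regular Active Sets

Suppose that $D=\{x\in\overline\Omega: y_{opt}=\psi\}$ lies in $\Omega$ and is the closure of a nonempty open set with $C^\infty$ boundary $\Gamma$. Suppose also that $\kappa,a,\psi,y_d$ are $C^\infty$ in a neighborhood $\Omega_0$ of $D$. Then $V\subset H^2_{loc}(\Omega_0)$.

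Near $\Gamma$ we use coordinates $(t,\theta)$, where $\theta\in\Gamma$ and $t$ is the signed distance in the metric $\kappa^{-1}$, negative in $D$. The coefficient of $\partial_t^4$ in $\mathcal L$ is then $1$.

Put $g=\mathcal L\psi-f$ in $\Omega_0$. Outside $D$ the slack $s_{opt}$ solves $\mathcal Ls_{opt}=-g$, with $s_{opt}=\partial_ts_{opt}=0$ on $\Gamma$. It is therefore smooth up to $\Gamma$. The multiplier $\mathcal Ly_{opt}-f$ is a nonnegative measure on $D$, so it contains no double layer. Hence, with a smooth function $\lambda_\Gamma(\theta)$,

$$s_{opt}=\lambda_\Gamma t_+^3/6+O(t_+^4),\qquad \mathcal Ly_{opt}-f=g1_D+\lambda_\Gamma\delta(t). \tag{2}$$

**Assumption 2.1.** The active set and the data are as just described, $g>0$ on $D$, and $\lambda_\Gamma>0$ on $\Gamma$.

Every smooth region $D$ occurs in this way. Take $A=-\Delta$ with Dirichlet conditions and $\psi=-1$. Outside $D$ choose a smooth positive slack that equals $t^3-ct^4$ near $\Gamma$ and $1$ near $\partial\Omega$. For large $c$, the function $g=-\mathcal Ls$ extends smoothly and positively to $D$, and this determines $y_d$.

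### 2.3 The Number of Steps

**Definition 2.2.** For $K>1$ let
$$\mathcal N_K(\mu)=\{y\in C(\overline\Omega):\ s(\mu)/K\le y-\psi\le Ks(\mu)\}.$$
For given $\mu_0$, let $N_K(\mu)$ be the least number of segments of a polygon that starts at $y(\mu_0)$, ends in $\mathcal N_K(\mu)$, and lies in $\bigcup_{0<\mu'\le\mu_0}\mathcal N_K(\mu')$.

Set $\gamma=q(q-3)/(3(3q-1)^2)$ and

$$\Lambda(\mu)=\begin{cases}\log(1/\mu)&q=1,\\ 1&1<q<3,\\ \log^{1/8}(1/\mu)&q=3,\\ \mu^{-\gamma}&q>3.\end{cases} \tag{3}$$

The symbols $\lesssim$ and $\approx$ hide constants that may depend on $q$, $K$ and the problem, but not on $\mu$.

**Theorem 2.3.** *Let Assumption 2.1 hold, let $q\ge1$ and $K>1$, and let $\mu_0$ be sufficiently small.*

*(i) The central path is strictly feasible for $\mu\le\mu_0$, and*
$$N_K(\mu)\approx\int_\mu^{\mu_0}\Lambda(\tau)\,\frac{d\tau}\tau\qquad\text{as }\mu\to0 .$$

*(ii) For small $c>0$ let $\mu_{j+1}=(1-c/\Lambda(\mu_j))\mu_j$. Started at $y(\mu_0)$, the method of Section 5.3 produces iterates with $\|y_j-y(\mu_j)\|_V\le\mu_j^2$ and $y_j,y_{j+1}\in\mathcal N_K(\mu_j)$. Step $j$ uses one Jacobian and $O(\log(1/\mu_j))$ linear solves, each to a fixed relative accuracy in the natural norm.*

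Below, $\lessapprox$ also hides a fixed power of the logarithm of the small parameter ($m$ or $\mu$). We fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

## 3 The Layer Profile

In this section all constants depend on $q$ only.

### 3.1 A Problem on the Half-Line

Let $G(S)=\int_1^S(1-\sigma^{-q})\,d\sigma$ for $S>0$, and $G=\infty$ otherwise. For $u>0$ and $p\in\mathbb R$ consider

$$\min\int_{-\infty}^0\tfrac12S''^2+G(S)\,d\xi\quad\text{s.t.}\quad S(0)=u,\quad S'(0)=p. \tag{4}$$

The direct method gives a unique minimizer, and finite energy implies $S-1\in H^2$. Nonnegative variations show that $S^{-q}$ is locally integrable. Near a zero $\xi_0$ we would have $S=O(|\xi-\xi_0|^{3/2})$, so $S>0$. Therefore

$$S''''=S^{-q}-1,\qquad \tfrac12S''^2-S'S'''=G(S). \tag{5}$$

By the implicit function theorem, $S-1\in H^2$ depends smoothly on $(u,p)$. The restriction of $S$ to a smaller half-line is again a minimizer. For $p=0$ the optimal value $I(u)$ is convex, with $I'(u)=-S'''(0)$.

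The linearized equation is

$$z''''+Wz=0,\qquad W=qS^{-q-1}. \tag{6}$$

We call a solution *decaying* if it lies in $H^2$ near $-\infty$. Such a solution satisfies

$$(z'z''-zz''')(\xi)=\int_{-\infty}^\xi z''^2+Wz^2=:e_\xi(z). \tag{7}$$

For prescribed $z(\xi)$ and $z'(\xi)$ there is exactly one decaying solution, the minimizer of $e_\xi$. If $(u,p)$ ranges over a compact set, then $S\approx1$. In that case $S-1$ and all decaying solutions decay at a uniform exponential rate, together with their derivatives.

Let $S$ be nonconstant. Apply (7) to $S'$, and to $S-1$, which solves (6) with another positive weight. At a critical point this gives $S''S'''>0$ and $(1-S)S'''>0$. So critical points are nondegenerate minima below $1$ or nondegenerate maxima above $1$. Moreover, $S$ is not monotone near $-\infty$. Otherwise $S-1$ would have one sign there, and three integrations of (5) would give $S'$ the wrong sign.

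### 3.2 Valleys

For small $m>0$ let $S=S_m$ solve (4) with $(u,p)=(m,0)$. We continue it to $\xi>0$ as a $C^3$ solution of $S''''=S^{-q}-\iota$. The profile that we need has $\iota=0$. The choice $\iota=1$ continues (5) and serves to describe the minima on $\xi<0$. Define

$$b=S''(0)=\sqrt{2G(m)},\qquad w=\sqrt{m/b},\qquad F=wm^{-q},\qquad k=b^2m^{q-1}.$$

These are the curvature, the width and the force of the valley, and a logarithmic factor: $k\approx\log(1/m)$ for $q=1$, and $k\approx1$ for $q>1$. They satisfy

$$b=kFw,\quad m=kFw^3,\quad w=k^{-1/4}m^{(q+1)/4},\quad F=k^{-1/4}m^{(1-3q)/4}. \tag{8}$$

Further let

$$\Psi(\sigma)=\int_m^\sigma(\tau-m)G(\tau)\,d\tau,\quad P=\Psi(\tfrac12)^{1/4},\quad L=P^{1/3},\quad \Lambda=kL^{4q/(3q-1)} .$$

Then $P\approx1$ for $q<3$, $P\approx\log^{1/4}(1/m)$ for $q=3$, and $P\approx m^{(3-q)/4}$ for $q>3$. In all cases $P\lesssim F^{1/3}$ and $Pw\lesssim1$. If $F\approx\mu^{-1/4}$, then $\Lambda$ is equivalent to (3).

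**Lemma 3.1.** *There are $m_0,c_1,P_0>0$ such that the following holds for $m\le m_0$. Let $[\xi_M,0]$ be the maximal interval of decrease of $S$ that ends at $0$, and let $\xi_-$ be its point with $S=1/2$.*

*(a) On $[\xi_M,0]$ we have $\max|S'|\approx P$. On $[\xi_-,0]$,*
$$|S'|\approx\Psi(S)^{1/4},\qquad |\xi S'|\approx S-m,\qquad G(S)^{1/2}\xi^2\lesssim S-m\lesssim b\xi^2 .$$
*Moreover $\int_{\xi_-}^0S^{-q}\lesssim F$ and $0<S'''(0)\lesssim F$.*

*(b) For $\xi\ge0$ if $\iota=0$, and for $0\le\xi\le c_1F$ if $\iota=1$,*
$$S\approx m+b\xi^2+F\xi^3,\qquad S'\approx b\xi+F\xi^2 .$$
*If $\iota=1$, the next maximum lies at $\xi\approx F$. Between $c_1F$ and this maximum, $S\approx F^4$ and $|S'|\lesssim F^3$.*

*(c) If $P>P_0$, then $|\xi_M|\approx L$, and on $[\xi_M,\xi_-]$ we have $S\approx P|\xi|$ and $|S''|\lesssim L^2$. The next minimum to the left has a value $m'\le m_0$ with $F(m')\approx L$.*

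*Proof.* (a) Let $M=S(\xi_M)>1$, and regard $Y=|S'|^{3/2}$ as a function of $\sigma=S\in[m,M]$. The second equation in (5) becomes

$$Y''=-\tfrac32\,G\,Y^{-5/3},\qquad Y(m)=Y(M)=0 .$$

Thus $Y$ is concave. While $S>1$, the derivatives $S'''',S''',S''$ are negative. So $Y$ is maximal at some $\sigma_*\le1$.

For $\tau<\sigma\le1/2$ concavity gives $Y(\tau)\le2Y(\sigma)$, and the Green function of $[m,M]$ at $(\sigma,\tau)$ is at least $(\tau-m)/2$. Hence $Y(\sigma)\gtrsim\Psi(\sigma)Y(\sigma)^{-5/3}$, that is, $Y\gtrsim\Psi^{3/8}$ on $[m,1/2]$. Since $Y$ increases up to $\sigma_*$ and $\Psi(1)\approx\Psi(1/2)$, this bound also holds on $[m,\sigma_*]$.

As $G$ decreases on $(0,1)$, the quotient $\Psi(\sigma)/(\sigma-m)^2$ decreases there and lies between $G(\sigma)/2$ and $G(m)/2$. For $\sigma\le\sigma_*$ we obtain

$$\begin{aligned}Y(\sigma)&=\tfrac32\int_m^{\sigma_*}(\min(\sigma,\tau)-m)\,GY^{-5/3}d\tau\\&\lesssim\int_m^\sigma\Psi'\Psi^{-5/8}d\tau+(\sigma-m)\int_\sigma^{\sigma_*}G^{3/8}(\tau-m)^{-5/4}d\tau\lesssim\Psi(\sigma)^{3/8}.\end{aligned}$$

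For $\sigma>\sigma_*$ we have $Y(\sigma)\le Y(\sigma_*)$. This proves the claims on $S'$. Integration of $d\xi=d\sigma/S'$ gives $|\xi|\approx(S-m)\Psi(S)^{-1/4}$, and hence the other pointwise bounds. It also gives

$$\int_{\xi_-}^0S^{-q}d\xi\lesssim\int_m^{1/2}\sigma^{-q}(\sigma-m)^{-1/2}G^{-1/4}d\sigma\lesssim F .$$

By (5), $S'''(\xi_-)\le G(1/2)/|S'(\xi_-)|\lesssim1$. Thus $S'''(0)\lesssim F$.

(b) As long as $S'''\ge0$ we have $S\ge m+b\xi^2/2$. Hence $\int S^{-q}\lesssim F$ and $S'''\lesssim F$. On $[0,w]$ this gives $S\approx m$ and $S''''\approx m^{-q}$, so $S'''(w)\approx F$. Since $S''''\ge-\iota$, the relation $S'''\approx F$ persists on the stated range. Integration yields the two formulas. For $\iota=1$ we have $-1\le S''''\le-1/2$ from $c_1F$ up to the next maximum, which gives the rest.

(c) The competitor $1+(u-1)\chi(\xi/u^{1/4})$ shows $I(u)\lesssim u^{5/4}$ for $u\ge1$. By convexity,
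$$|S'''(\xi_M)|=I'(M)\le I(2M)/M\lesssim M^{1/4}.$$
By (5), $|S''(\xi_M)|\lesssim M^{1/2}$. On $[\xi_M,\xi_-]$ we have $S\le M$ and $|S''''|\lesssim1$. It follows that $|S^{(i)}|\lesssim M^{1-i/4}$ there for $i\le3$. Indeed, we use Taylor's formula if the interval is shorter than $M^{1/4}$, and interpolation otherwise. In particular $P\lesssim M^{3/4}$, so $M$ is large.

While $S\ge1$ we have $S''\le-\sqrt{2G(M)}$. So $S$ reaches $1$ within a distance $\lesssim M^{1/4}$, with $|S'|\gtrsim M^{3/4}$. Hence $M\approx L^4$. Concavity of $Y$ gives $|S'|\approx P$ for $1/2\le S\le1$. Together with $|\xi_-|\approx1/P$ and concavity of $S$ above $1$, this proves $|\xi_M|\approx L$ and $S\approx P|\xi|$.

Suppose that $m'>m_0$. Then the Cauchy data at this minimum are bounded, and $S''''$ is bounded on the following ascent. As above, the derivatives remain bounded until $S=2$. Afterwards $S''''\le-1/2$, so $M$ is bounded. This is impossible for large $P_0$. Hence $m'\le m_0$, and (b) gives $M\approx F(m')^4$. □

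From now on $\iota=0$ for $\xi>0$. We enlarge $P_0$ so that $P(m')\le P^{1/2}$ in (c), and so that (c) never occurs for $q<3$. Repeated application of the lemma yields *valleys* $0=\xi_1>\dots>\xi_n$, where we stop as soon as $P_n\le P_0$. Their quantities carry the index $j$. For $j<n$,

$$\xi_j-\xi_{j+1}\approx F_{j+1}\approx L_j\lesssim F_j^{1/9},\qquad L_{j+1}\le L_j^{1/2}. \tag{9}$$

Thus $n\lesssim1+\log\log(3+L)$, and for each fixed $C$

$$\textstyle\sum_jC^jL_j\lesssim L. \tag{10}$$

The *tail* is the half-line to the left of the point $S=1/2$ on the descent to $\xi_n$. It begins at distance $\lesssim L$ from $0$, and its data $(u,p)$ lie in a fixed compact set.

For $q\ge3$ and small $m$ we have $n\ge2$, and (8), (9) give

$$\Lambda\approx L/w_2 . \tag{11}$$

In this case put $\xi^\flat=\xi_2+c_1F_2$. By Lemma 3.1, $w_j|S'|\lesssim S$ on both sides of the $j$-th valley, up to the adjacent maxima or the tail. Hence $w_2|S'|\lesssim S$ for $\xi\le\xi^\flat$. The lemma also gives $|\xi S'|\lesssim S$ for $\xi\ge\xi^\flat$, and everywhere if $n=1$. With the exponential decay in the tail we obtain, for all $q$,

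$$|\xi S'|+kw|S'|\lesssim\Lambda S\quad\text{on }\mathbb R . \tag{12}$$

**Lemma 3.2.** *Let $e(z)=\int z''^2+Wz^2$ be taken over an interval that contains $0$ and a unit interval of the tail. On this interval*

$$z(\xi)^2\lesssim k(w+|\xi|)^3e(z),\qquad z^2/S^2\lesssim k\big(1+(mF)^{-1}\big)e(z). \tag{13}$$

*Proof.* On $[-w,0]$ we have $W\approx1/(kw^4)$. So
$$z(0)^2+w^2z'(0)^2\lesssim kw^3\int_{-w}^0z''^2+Wz^2. \tag{14}$$
Taylor's formula gives the first bound, and the same bound holds around every valley.

On the ascent from $\xi_j$ we have $S\gtrsim m_j+F_j(\xi-\xi_j)^3$, so $(w_j+|\xi-\xi_j|)^3/S^2\lesssim1/(m_jF_j)$. On the descent below $1/2$, Lemma 3.1(a) bounds this quotient by $CS^{(3q-5)/4}\lesssim1+1/(m_jF_j)$. Above $1/2$ it is bounded by Lemma 3.1(c). If $j\ge2$, then $q\ge3$ and $m_jF_j\gtrsim1$. In the tail $S\approx W\approx1$. □

### 3.3 Dependence on the Depth

We write $\partial=m\,\partial_m$. The main tool is the following growth estimate.

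**Lemma 3.3.** *Let $\omega=z_1z_2'-z_1'z_2$ for two decaying solutions of (6). Then $|\omega|$ is nondecreasing. If $q>1$, then*
$$|\omega(\xi_j+r)|\gtrsim(r/w_j)^4|\omega(\xi_j)|\qquad\text{for }r\ge w_j .$$

*Proof.* Let $z$ be the decaying solution with $z(\xi)=0$ and $z'(\xi)=1$. In the basis normalized at $\xi$ we find, by (7),
$$\omega'(\xi)=z''(\xi)\omega(\xi)=e_\xi(z)\,\omega(\xi).$$
This proves the first claim. For $\xi=\xi_j+r$,
$$\int_0^r(3\tau-r)z''(\xi_j+\tau)\,d\tau=2r+rz'(\xi_j)+3z(\xi_j).$$
The Cauchy–Schwarz inequality and (14) give $2r\le e_\xi(z)^{1/2}(r^{3/2}+Crw_j^{1/2})$. Hence $e_\xi(z)\ge4/r-Cw_j^{1/2}r^{-3/2}$, and integration finishes the proof. □

Define $\Phi$ and $X$ by

$$\Phi=S'''(0)+\int_0^\infty S^{-q}d\xi,\qquad \Phi X=b-\int_0^\infty\xi S^{-q}d\xi . \tag{15}$$

Then $Q=S-\Phi(\xi+X)^3/6$ satisfies

$$Q''(\xi)=\int_\xi^\infty(\tau-\xi)S(\tau)^{-q}d\tau\qquad(\xi\ge0). \tag{16}$$

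**Proposition 3.4.** *For small $m$ we have $|\partial S|\lesssim\Lambda S$ on $\mathbb R$, and*
$$\Phi\approx|\partial\Phi|\approx F,\qquad |X|+|\partial X|\lesssim kw .$$
*For $q=1$, moreover, $X\approx kw$.*

*Proof.* The function $v=\partial S$ is the decaying solution with $v(0)=m$ and $v'(0)=0$.

*Step 1: the ascent.* The competitor $m\chi(\xi/(kw))$ gives $e_0(v)\lesssim mF$. So $0\le-v'''(0)\lesssim F$ by (7). Also $|v''(0)|=|\partial b|\le Fw$. Taylor's formula, (6) and $S\gtrsim F\xi^3$ yield
$$\frac{|v(\xi)|}{S(\xi)}\lesssim1+\frac1F\int_0^\xi S^{-q}\,\frac{|v|}S .$$
By Gronwall's lemma, $|v|\lesssim S$ on the range of Lemma 3.1(b), for both values of $\iota$.

*Step 2: the descent below $1/2$.* The energy bound gives $|v|\lesssim m$ on $[-w,0]$. For $\xi\le0$ let $\omega=S'v'-S''v$. By Lemma 3.3, $|\omega|\le bm$. On $[\xi_-,-w]$ we have $S'^2\gtrsim bm$, so $|(v/S')'|=|\omega|/S'^2\lesssim1$. Therefore $|v|\lesssim|\xi S'|\lesssim S$ there. From $v'=(\omega+S''v)/S'$ we get $|v'(\xi_-)|\lesssim P$. If $n=1$, it follows that $|v|\lesssim S$ in the tail as well.

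*Step 3: the further valleys.* Let $n\ge2$. To the left of $\xi_-$ take as competitor the tangent line of $v$ at $\xi_-$, cut off at a small multiple of $L$. It is bounded by $CS$, and hence
$$e_{\xi_-}(v)\lesssim P^2/L+L\lesssim L^5 . \tag{17}$$
So $|v'|\lesssim P$ and $|v|\lesssim P|\xi|\lesssim S$ on $[\xi^\flat,\xi_-]$.

On $\xi\le0$ write $v=c\,v_2+c'S'$, where $v_2$ is the decaying solution with data $(m_2,0)$ at $\xi_2$. Lemma 3.3, $bm\lesssim P^2$ and $b_2m_2\approx L^2w_2^4$ give
$$|c|=\frac{|\omega(\xi_2)|}{b_2m_2}\lesssim\frac{(w_2/L)^4L^6}{L^2w_2^4}=1 .$$
By Step 1, $|v_2|\lesssim S$ on $[\xi_2,\xi^\flat]$. At $\xi^\flat$ we have $S\approx L^4$ and $S'\approx L^3$, so $|c'|\lesssim L$. We repeat the argument for $v_2$, and so on. By (10) and (11),
$$|v|\lesssim L(S+|S'|)\lesssim\Lambda S\qquad\text{for }\xi\le\xi^\flat. \tag{18}$$

*Step 4: $\Phi$ and $X$.* Lemma 3.1 gives $\Phi\approx F$ and $\int_0^\infty\xi S^{-q}\lesssim Fw\log(2+k)$. With $b=kFw$, Step 1 and (15), all remaining claims follow, except for $|\partial\Phi|\gtrsim F$.

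Let $q=1$. Since $|v'''|\lesssim F$ for $\xi\ge0$, we have $v\ge m/2$ for $0\le\xi\le ck^{1/3}w$ with a small $c>0$. Hence
$$\partial\Phi=v'''(0)-\int_0^\infty Wv\le-c'F+CFk^{-1/3}$$
with $c'>0$, and $k\to\infty$.

Let $q>1$. Let $z$ be the solution of (6) on $\mathbb R$ that equals $S'$ for $\xi\le0$. For $\xi\ge0$ the difference $z-S'$ solves (6) with Cauchy data $(0,0,0,-1)$. It is $O(S/F)$, as in Step 1. Integration of (6) gives, as $\xi\to\infty$,
$$z=A_3\frac{\xi^3}6+A_2\frac{\xi^2}2+O(\xi),\qquad v=\partial\Phi\,\frac{\xi^3}6+B_2\frac{\xi^2}2+O(\xi),$$
with $|A_3|\lesssim1$, $|A_2|\lesssim F$ and $|B_2|\lesssim b$. These expansions may be differentiated once. So the Wronskian of $z$ and $v$ is $(A_2\partial\Phi-A_3B_2)\xi^4/12+O(\xi^3)$. Lemma 3.3 yields $F|\partial\Phi|+b\gtrsim bm/w^4\approx F^2$. Since $b=o(F^2)$, the claim follows. □

For higher derivatives, rougher bounds suffice. Let $\mathcal D^r$ denote any product of $r$ factors $\partial$ or $\xi\partial_\xi$. Put $E=1+mF$, $\Lambda_0=\Lambda_1=\Lambda_2=1$ and $\Lambda_3=\Lambda$.

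**Lemma 3.5.** *Let $0\le r\le3$. On $(-\infty,0)$,*
$$\|\mathcal D^r(S-1)\|_{H^2}\lessapprox L^2E^{1/2}\Lambda^{\max(r-1,0)},$$
$$\big\|(1+|\xi|)\big(|S''|+|(\mathcal DS)''|+w|S'''|\big)\big\|_{L_2}\lessapprox L^2E^{1/2}.$$
*Further, $|\partial^r\Phi|\lessapprox\Lambda_rF$ and $|\partial^rX|\lessapprox\Lambda_rw$. For $0\le\xi\lesssim F$ and $i+r\le3$,*
$$|\partial_\xi^i\partial^rQ|\lessapprox\Lambda_rFw^2(w+\xi)^{1-i}. \tag{19}$$

*Proof.* Integration of $-I'\lesssim F$ gives $\|S''\|_{L_2}^2\le2I(m)\lessapprox E$. By (7), $w^2e_0(S')=w^2bS'''(0)\lesssim mF$.

The function $R(\xi)=S_m(\tau\xi)$ solves $\tau^{-4}R''''+G'(R)=0$ with $R(0)=m$ and $R'(0)=0$. We differentiate with respect to $\log m$ and $\log\tau$ at $\tau=1$. For $1\le r\le3$, the function $z=\mathcal D^rS$ has data $(m,0)$ or $(0,0)$, and $z''''+Wz$ is a sum of two kinds of terms:

- multiples of $(\mathcal D^iS)''''$ with $i<r$, which are absent if $\mathcal D^r=\partial^r$;
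- products, which by $|\mathcal DS|\lesssim\Lambda S$ are bounded by $CW\Lambda^{r-i}|\mathcal D^iS|$ with $1\le i<r$.

Testing with $z-v$ or $z$, according to the data, gives inductively
$$e_0(\mathcal D^rS)\lessapprox\Lambda^{2r-2}E,\qquad e_0(\partial^rS)\lesssim\Lambda^{2r-2}mF .$$
In the tail $W\approx1$, and the tail begins at distance $\lesssim L$. So Poincaré's inequality yields the first claim. The second follows because in the tail $S-1$ and $\mathcal DS$ decay exponentially from size $\lesssim L$, cf. (18).

We next show that $e_0(\partial^rS)\lessapprox\Lambda_r^2mF$ for $1\le r\le3$. For $q\le3$ this is clear, since $\Lambda\lessapprox1$. For $q>3$ we have $\Lambda^2L^5\lesssim L^8\lesssim mF$. So Step 2 and (17) give
$$\int_{-\infty}^0Wv^4/S^2\lesssim mF+\Lambda^2L^5\lesssim mF .$$
The right hand sides for $r=2$ and $r=3$ are bounded by $CWv^2/S$ and $C\Lambda W(|\partial^2S|+v^2/S)$, respectively. This proves the assertion.

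Consequently $|\partial^rS|\lessapprox\Lambda_rm$ on $[-w,0]$. The equation and interpolation give $|\partial^rS'''(0)|\lessapprox\Lambda_rF$. Also $|\partial^rb|\lesssim b$. The Gronwall argument of Step 1 now yields $|\partial^rS|\lessapprox\Lambda_rS$ for $\xi\ge0$. By Lemma 3.1(b) and (8),
$$S^{-q}\le m^{1-q}/S\lessapprox Fw^2(w+\xi)^{-3}\qquad(\xi\ge0). \tag{20}$$
The remaining claims follow by differentiating (15) and (16) with respect to $m$, and integrating from $\xi=0$. □

## 4 The Central Path Near a Regular Active Set

### 4.1 An Approximate Path

Choose a small $t_0$ such that the collar $|t|\le4t_0$ lies in $\Omega_0$, with $g>0$ there. We extend $t$ by $\pm4t_0$ outside the collar and abbreviate $\chi=\chi(t/t_0)$. Set

$$\ell=\mu^{1/4},\qquad \beta(x)=(\nu/g(x))^{1/q}\approx\mu,\qquad h(\theta)=(\beta/g)^{1/4}\big|_{t=0}\approx\ell .$$

By Proposition 3.4, for small $\mu$ the equation $gh\,\Phi(m)=\lambda_\Gamma$ on $\Gamma$ defines a smooth function $m(\theta,\mu)$. It satisfies $F\approx1/\ell$ and $|\nabla_\theta m|+|\mu\partial_\mu m|\lesssim m$. With $\xi=t/h-X(m)$ and $S=S_m(\xi)$ define

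$$T=S-\Phi\,(t/h)_+^3/6,\qquad \varphi=\chi\beta T+(1-\chi)\beta1_D,\qquad \tilde s=s_{opt}+\varphi .$$

Then $\varphi\in V$. The residual of (1) at $y_{opt}+\varphi$ is
$$R=\mathcal L(y_{opt}+\varphi)-f-\nu\tilde s^{-q}.$$

Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_{\tilde s}$. By $Z$ we denote any fixed smooth vector field with compact support in $\Omega_0$ and with $Zt=0$ for $|t|\le2t_0$. Finally put
$$\epsilon=\ell w,\qquad \eta^2=\epsilon^4+\ell^7L^4E .$$
These quantities vary with $\theta$ by bounded factors only.

**Lemma 4.1.** *Let $t_0$ and then $\mu$ be small.*

*(a) We have $\tilde s\approx\mu S$ for $|t|\le3t_0$, $\tilde s\approx\mu$ for $t\le-t_0$, and $\tilde s\approx1$ for $t\ge t_0$. Moreover $|Z\tilde s|+|\mu\partial_\mu\tilde s|\lesssim\Lambda\tilde s$.*

*(b) $R\in L_\infty(\Omega)$, $\|R\|_*\lessapprox\eta$ and $\|ZR\|_*\lessapprox\Lambda\eta$.*

*Proof.* (a) For $|t|\le t_0$ we have $\tilde s=\beta S+s_4$, where $s_4=s_{opt}-\beta\Phi(t/h)_+^3/6$. This function does not depend on $\mu$. By (2) it is $t_+^4$ times a smooth function.

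Lemma 3.1(b) and $|X|\lesssim kw$ give $\beta S\gtrsim k^{-2}t_+^3$, and $\beta S\gtrsim t^3$ for $t\ge2h|X|$. So $|s_4|\le\beta S/2$ and $|Zs_4|\lesssim\beta S$. The derivatives of $\beta S$ are bounded by (12) and Proposition 3.4. For $t\le-t_0$ we are far inside the tail, since $L\lesssim F^{1/9}$. For $t\ge t_0$, (19) shows that $\varphi$, $Z\varphi$ and $\mu\partial_\mu\varphi$ are $\lessapprox\epsilon^2$.

(b) The representation in (a) shows $\tilde s\in W^{4,\infty}_{loc}(\Omega_0)$, so $R$ is bounded. By construction,
$$gh^4\partial_t^4T=\nu(\beta S)^{-q}-g1_{\xi<0}-\lambda_\Gamma\delta(t).$$
With (2) we get $R=R_1+R_2$, where
$$\begin{aligned}R_1&=\mathcal L\varphi-\chi gh^4\partial_t^4T,\\ R_2&=\chi g(1_D-1_{\xi<0})+\chi\nu(\beta S)^{-q}+(1-\chi)g1_D-\nu\tilde s^{-q}.\end{aligned}$$

Up to a function that is $O(\mu)$ in $C^1$, we have $R_1=\mu\mathcal L_1T$. Here $\mathcal L_1$ is a fourth order operator with smooth coefficients, supported in the collar and independent of $\mu$. Its $\partial_t^4$ coefficient vanishes on $\Gamma$. The commutator $[Z,\mathcal L_1]$ has the same properties. Moving two derivatives to the test function, normal ones first, gives
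$$\|R_1\|_*\lesssim\mu+\mu[T],\qquad \|ZR_1\|_*\lesssim\mu+\mu[T]+\mu[\nabla_\theta T],$$
where, with $L_2$ norms over the collar,
$$[T]=\|t\partial_t^2T\|+\sum_{r\le1}\|\partial_t\nabla_\theta^rT\|+\sum_{r\le2}\|\nabla_\theta^rT\| .$$

By the chain rule and Lemma 3.5, $\nabla_\theta^rS$ with $r\le3$ is a sum of terms $(w\partial_\xi)^i\mathcal D^{i'}S$ with $i+i'\le r$. The coefficients are $\lessapprox1$, except that for $r=3$ those with $i+i'=1$ are $\lessapprox\Lambda$. Since $\ell\Lambda\lesssim1$, Lemma 3.5 shows that $S$ on $\xi<0$ contributes $\lessapprox\ell^{7/2}L^2E^{1/2}$ to $\mu[T]$. Its contribution to $\mu[\nabla_\theta T]$ is at most $\Lambda$ times this bound.

On $\xi>0$, (19) gives
$$\mu|\partial_t^i\nabla_\theta^rQ|\lessapprox\Lambda_r\epsilon^2(\epsilon+|t|)^{1-i}\qquad(i+r\le3).$$
The remaining part of $T$ is an explicit cubic between $t=0$ and $\xi=0$, which obeys the same bounds. Altogether $\|R_1\|_*\lessapprox\eta$ and $\|ZR_1\|_*\lessapprox\Lambda\eta$.

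For $R_2$ we use (20), the bound $|s_4|+|Zs_4|\lessapprox t_+\beta S$, and the exponential decay in the tail. Note that (20) at $\xi\approx F$ gives $\nu\lessapprox\epsilon^2$. The indicator functions differ only for $|t|\lessapprox\epsilon$. Hence
$$|R_2|\lessapprox\epsilon^2(\epsilon+|t|)^{-2}.$$
Similarly, $ZR_2$ is the sum of a function with $\Lambda$ times this bound and a measure on $\{\xi=0\}$ with density $\lessapprox\epsilon$. Define the energy on a normal line by
$$\mathcal E_\theta(z)^2=\int_{-3t_0}^{3t_0}(\partial_t^2z)^2+q\nu\tilde s^{-q-1}z^2\,dt .$$
By (13), $|z(t,\theta)|\lessapprox(\epsilon+|t|)^{3/2}\mathcal E_\theta(z)$. Since $\|\mathcal E_\theta(z)\|_{L_2(\Gamma)}\lesssim\|z\|_{\tilde s}$, we conclude that $\|R_2\|_*\lessapprox\epsilon^2$ and $\|ZR_2\|_*\lessapprox\Lambda\epsilon^2$. □

### 4.2 A Pointwise Error Estimate

Let $\zeta\in C^1(\mathbb R)$ equal $\tau^{-q}$ for $\tau\in[1/2,2]$ and be affine on either side of this interval. With $\vartheta=2^{-q-1}$ we have $q\vartheta\le-\zeta'\le q/\vartheta$.

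**Theorem 4.2.** *Let Assumption 2.1 hold and $q\ge1$. Then $s(\mu)/\tilde s\to1$ uniformly on $\overline\Omega$ as $\mu\to0$.*

*Proof.* By strong monotonicity, the equation
$$\mathcal Lv+B(x,v)=-R,\qquad B(x,v)=\nu\tilde s^{-q}\big(1-\zeta(1+v/\tilde s)\big),$$
has a unique solution $v\in V$. Since $B_v\approx\nu\tilde s^{-q-1}$, we have $\|v\|_{\tilde s}\lesssim\|R\|_*$.

By elliptic regularity $v\in H^4_{loc}(\Omega_0)$. We apply $Z$ to the equation and test with $Zv$. The commutator $[\mathcal L,Z]$ is bounded from $V$ to $V^*$. By Lemma 4.1(a), the derivative of $B$ along $Z$ at fixed $v$ is bounded by $C\Lambda\nu\tilde s^{-q-1}|v|$. Hence
$$\|Zv\|_{\tilde s}\lesssim\|ZR\|_*+\Lambda\|v\|_{\tilde s}\lessapprox\Lambda\eta .$$

Take finitely many fields $Z$ that span the tangent spaces of $\Gamma$ and are tangential and independent of $t$ for $|t|\le3t_0$. Then $|Z\mathcal E_\theta(v)|\lesssim\mathcal E_\theta(Zv)+\Lambda\mathcal E_\theta(v)$. So $\theta\mapsto\mathcal E_\theta(v)$ has $H^1(\Gamma)$ norm $\lessapprox\Lambda\eta$. As $\dim\Gamma\le2$, the same bound holds in $L_p(\Gamma)$ for each $p<\infty$. The second inequality in (13), rescaled, gives

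$$\Big\|\sup_{|t|\le3t_0}|v|/\tilde s\Big\|_{L_p(\Gamma)}^2\lessapprox\Big(1+\frac1{mF}\Big)\frac{\Lambda^2\eta^2}{\ell^5}\lesssim\Big(1+\frac1{mF}\Big)\Lambda^2\Big(mw+\frac{L^4E}{F^2}\Big). \tag{21}$$

For $q\le3$ we have $\Lambda,L\lessapprox1$ and $F^{-1}\lessapprox mF\le F$. So the right hand side is $\lessapprox mw+F^{-1}$. For $q>3$ we have $mF\gtrsim1$ and $\Lambda^2\lesssim L^3\approx m/w$. So it is $\lesssim m^2+L^7/F\lesssim m^2+F^{-2/9}$. In all cases the norm in (21) is at most $C_p\mu^{2\delta}$, with $\delta>0$ independent of $p$.

In the collar $v$ is bounded in $H^2\subset C^{1/2}$, while $1/\tilde s$ and $\nabla\tilde s$ are bounded by a power of $1/\mu$. If $|v|/\tilde s>\mu^\delta$ at one point, then $|v|/\tilde s>\mu^\delta/2$ on a tangential ball of radius $\mu^C$. This contradicts the $L_p$ bound for large $p$ and small $\mu$. So $|v|\le\mu^\delta\tilde s$ for $|t|\le3t_0$.

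The rest of $D$ is covered by finitely many fixed cubes in $\{t<-2t_0\}$. There $\tilde s=\beta$, and $Z$ is unrestricted. The same argument applies, with coordinate lines in place of normal lines. For $t\ge t_0$ we simply have $|v|/\tilde s\lesssim\|v\|_V\to0$.

Thus $v/\tilde s\to0$ uniformly, and $\zeta$ is evaluated only in $[1/2,2]$. So $y_{opt}+\varphi+v$ solves (1) and equals $y(\mu)$. □

## 5 Path-following in Function Space

### 5.1 Update of the Homotopy Parameter

Theorem 4.2 gives strict feasibility for small $\mu$. Let $\mu_{j+1}=(1-c/\Lambda(\mu_j))\mu_j$. By Lemma 4.1(a) and Theorem 4.2,

$$\Big\|\log\frac{s(\mu_{j+1})}{s(\mu_j)}\Big\|_\infty\le Cc+o(1)\qquad(\mu_j\to0). \tag{22}$$

For small $c$ and $\mu_0$, both $y(\mu_j)$ and $y(\mu_{j+1})$ therefore lie in the convex set $\mathcal N_K(\mu_j)$. Each step covers an amount $\approx c$ of the integral of $\Lambda(\tau)/\tau$. Shortening the last step if necessary, we obtain the upper bound in Theorem 2.3(i).

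### 5.2 A Lower Bound for Arbitrary Steps

Fix one normal line and write $s_\mu(t)$ for the central slack on it. By Section 4, $s_\mu\approx\mu S_{m(\mu)}(\xi)$ for $|t|\le t_0$. In particular,
$$s_\mu(-t_0)\approx\mu,\qquad \min_t s_\mu\approx\mu\,m(\mu).$$

For $q=1$ we single out the first valley, and for $q\ge3$ the second. Let $t_*(\mu)$ be its position, and let $m_*$ and $w_*$ be its depth and width in the profile. By Proposition 3.4 and (9), $t_*\approx\ell kw$ for $q=1$, and $-t_*\approx\ell L$ for $q\ge3$. In both cases, by (11),
$$|t_*|\approx\Lambda\,\ell w_* . \tag{23}$$

**Lemma 5.1.** *Let $\mu_0$ be small. Consider a segment in $\bigcup_{\mu'\le\mu_0}\mathcal N_K(\mu')$ with endpoints $y_a\in\mathcal N_K(\mu_a)$ and $y_b\in\mathcal N_K(\mu_b)$, where $\mu_a,\mu_b\le\mu_0$. Then $\mu_a\approx\mu_b$. If $q=1$ or $q\ge3$, then also*
$$|t_*(\mu_a)-t_*(\mu_b)|\lesssim|t_*(\mu_a)|/\Lambda(\mu_a).$$

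*Proof.* We may assume $\mu_b\le\mu_a$. For $0<\tau\le1/2$, the point $\tau y_a+(1-\tau)y_b$ lies in some $\mathcal N_K(\mu')$. Hence, uniformly in $\tau$,
$$s_{\mu'}\approx\tau s_{\mu_a}+s_{\mu_b},\qquad \mu'\approx\tau\mu_a+\mu_b, \tag{24}$$
where the second relation is the first one at $t=-t_0$.

Take $\tau=\mu_b/(2\mu_a)$, so that $\mu'\approx\mu_b$. Comparison of the minima in (24) gives $\mu_bm(\mu_b)\gtrsim\tau\mu_am(\mu_a)$. Thus $m(\mu_b)\gtrsim m(\mu_a)$. Since $F(m(\mu))\approx\mu^{-1/4}$, this implies $\mu_b\gtrsim\mu_a$.

Now take $\tau=1/2$. The three parameters are comparable, and so are the corresponding values of $m_*$, $w_*$ and $L$. By (24), both $s_{\mu_a}$ and $s_{\mu_b}$ are $\lesssim\mu_am_*$ at $t_*(\mu')$.

By Lemma 3.1, the set $\{S\le Cm_*\}$ lies within $O(w_*)$ of the distinguished valley or, if $q\ge3$, within $O(1)$ of $\xi=0$. The tail and the valleys with $j\ge3$ do not contribute, because $m_2\to0$ and $m_j/m_2\to\infty$ by (9). The neighborhood of $\xi=0$ is excluded for $q\ge3$, since $|t_*(\mu')|/\ell\approx L\to\infty$. So $t_*(\mu_a)$ and $t_*(\mu_b)$ both lie within $O(\ell w_*)$ of $t_*(\mu')$. Now (23) gives the claim. □

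For $1<q<3$, the first claim of the lemma already gives $N_K(\mu)\gtrsim\log(\mu_0/\mu)$.

In the other cases $|t_*(\mu)|$ is equivalent to a positive power of $\mu$, multiplied by a power of $\log(1/\mu)$ if $q\in\{1,3\}$. So $\Lambda(\mu)\approx\hat\Lambda(|t_*(\mu)|)$, where $\hat\Lambda(r)$ is a power of $1/r$ or of $\log(1/r)$. By Lemma 5.1, each segment covers a bounded amount of the integral of $\hat\Lambda(r)/r$. Hence, as $\mu\to0$,
$$N_K(\mu)\gtrsim\int_{|t_*(\mu)|}^{|t_*(\mu_0)|}\hat\Lambda(r)\,\frac{dr}r\approx\int_\mu^{\mu_0}\Lambda(\tau)\,\frac{d\tau}\tau .$$
This completes the proof of Theorem 2.3(i).

### 5.3 An Inexact Corrector

Let $y_-\in V$ be the current iterate, with slack $s_->0$, and let $\mu$ be the new parameter. Put $W_-=q\nu s_-^{-q-1}$. Starting from $y=y_-$, we repeat

$$y\leftarrow y-\vartheta\,(\mathcal L+W_-)^{-1}\Big(\mathcal Ly-f-\nu s_-^{-q}\,\zeta\Big(\frac{y-\psi}{s_-}\Big)\Big). \tag{25}$$

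This is a damped simplified Newton iteration. Since $\zeta$ is defined on $\mathbb R$, the inner iterates need not be feasible.

**Proposition 5.2.** *Let $1/2\le s(\mu)/s_-\le2$. Suppose that each correction in (25) is computed with relative error at most $\vartheta^2/2$ in $\|\cdot\|_{s_-}$. Then each step reduces $\|y-y(\mu)\|_{s_-}$ at least by the factor $1-\vartheta^2/2$.*

*Proof.* By assumption, $y(\mu)$ is a fixed point of (25). By the mean value theorem the exact correction is $-H(y-y(\mu))$, where
$$H=\vartheta(\mathcal L+W_-)^{-1}(\mathcal L+\overline W),\qquad \vartheta W_-\le\overline W\le W_-/\vartheta .$$
The operator $H$ is self-adjoint in the natural inner product, with spectrum in $[\vartheta^2,1]$. So $\|I-H\|\le1-\vartheta^2$, and the inexactness adds at most $\vartheta^2/2$. □

*Proof of Theorem 2.3(ii).* We have $\min s(\mu)\approx\mu m$, and $\mu=o(m)$ by (8). So $\|y_j-y(\mu_j)\|_V\le\mu_j^2$ implies that the slack of $y_j$ is $(1+o(1))s(\mu_j)$. By (22), Proposition 5.2 applies with $y_-=y_j$ and $\mu=\mu_{j+1}$, provided that $c$ and $\mu_0$ are small.

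The initial error in the natural norm is bounded by a power of $1/\mu_j$. Hence $O(\log(1/\mu_j))$ steps of (25) give $y_{j+1}$ with $\|y_{j+1}-y(\mu_{j+1})\|_V\le\mu_{j+1}^2$. Again by (22), $y_j$ and $y_{j+1}$ lie in $\mathcal N_K(\mu_j)$. Induction completes the proof. □

**Remark 5.3.** The parameter $\mu$ measures the same accuracy for all orders. On the path the error in the cost is $O(\mu)$ [9]. By (2), every $y\in V\cap\mathcal N_K(\mu)$ has a cost error of at least $\alpha\int_Dg\,(y-\psi)\gtrsim\mu$.

**Remark 5.4.** The exponent $\gamma$ is always below $1/27$, and it equals $7/300$ for $q=7$. The polynomial growth will therefore be hard to see in computations. Theorem 2.3 concerns barriers of a single order in function space. Sums of barriers of different orders, as used in the experiments of [11], and fixed discretizations are not covered.
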